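# Dense Limits of the Barzilai–Borwein-Like Iterative Half Thresholding Algorithm with Eight Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract** A local minimizer of the $L_{1/2}$ regularized least squares problem with $m$ measurements has at most $m$ nonzero entries. We show that the limits of the Barzilai–Borwein-like iterative half thresholding algorithm of Wu, Sun and Li obey no bound in terms of $m$, even for almost all data. Let the algorithm backtrack by a fixed factor, and let its other parameters be arbitrary. For $m=8$ and every $n\ge10$, we construct an open set of problems in $n$ unknowns on which it converges, from every point of a prescribed ball about the origin, to a vector with at least $n-2$ nonzero entries. The construction rests on a dichotomy for half thresholding with periodic steplengths. If the period is one or two, a linearly attracting fixed point has at most $m$ nonzero entries. For suitable cycles of period three, and for every cycle of four distinct steplengths, it can have arbitrarily many with $m\le5$.

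**Keywords** $L_{1/2}$ regularization · Half thresholding · Barzilai–Borwein steplength · Sparsity bounds · Saddle points

**Mathematics Subject Classification** 90C26 · 65K05 · 65F22

## 1 Introduction

This paper concerns the sparsity of computed solutions of the problem

$$\min_{x\in R^n}F(x)\triangleq f(x)+\rho\|x\|_{1/2}^{1/2},\qquad f(x)=\tfrac12\|Ax-b\|^2,\tag{1.1}$$

where $A\in R^{m\times n}$, $b\in R^m$, $\rho>0$ and $\|x\|_{1/2}^{1/2}=\sum_i|x_i|^{1/2}$. Chen et al. [4] proved that every local minimizer of (1.1) satisfies $\|x\|_0\le m$, where $\|x\|_0$ counts the nonzero entries.

Xu et al. [17] introduced the iterative half thresholding algorithm for (1.1). Zeng et al. [18] gave conditions under which its limit is a local minimizer, and Hu et al. [8] proved linear convergence whenever this is the case. Wu, Sun and Li [16] combined half thresholding with the Barzilai–Borwein (BB) steplength [3] and a nonmonotone line search [7]. They called the resulting method BBIHTA and showed that its accumulation points $\bar x$ are stationary. For (1.1), their Theorem 3.3 gives

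$$\|\bar x\|_0\le\rho^{-2}\|A\|\,[2F(x^0)]^{3/2}.\tag{1.2}$$

Their Theorem 3.2 shows that $\bar x$ is a local minimizer, and hence that $\|\bar x\|_0\le m$, if a curvature condition holds at $\bar x$.

One might expect that (1.2) can be improved to $\|\bar x\|_0\le m$ without that condition, at least for almost all data and initial points. A stationary point with more than $m$ nonzero entries is a strict saddle, and many methods avoid strict saddles almost surely. Such results are known for first-order methods with constant steplength [10], for proximal methods on weakly convex problems [5], and for damped reweighted methods for $L_p$ regularization [1]. Muşat and Boumal obtained them for gradient descent with a modified line search [13] and for the proximal point method with varying steplengths [14]. They also gave an example in which gradient descent maps an open set onto a saddle, but it requires an exceptional steplength [13, Remarks 6 and 12].

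We show that no such improvement is possible, and that $m$ cannot be replaced by any function of $m$. Suppose that BBIHTA backtracks by a fixed factor. Then, with eight measurements and any $n\ge10$, there is an open set of data on which it converges from the origin to a vector with at least $n-2$ nonzero entries (Theorem 4.1). All but four eigenvalues of the Hessian on the support are negative. The result holds for all values of the parameters, so a monotone line search does not help. We know of no earlier example in which the support of such a robust limit is unbounded while $m$ stays fixed.

The mechanism is that half thresholding treats the regularizer implicitly, so its linearizations for different steplengths need not commute. A periodic variation of the steplength, however small, can resonate with one direction of positive curvature and thereby stabilize arbitrarily many directions of negative curvature. Stabilization by periodic variation is a classical idea in control theory [12], and the matrix lemma that we use comes from the work of Fisher and Fuller [6] and Ballantine [2]. We make BBIHTA generate the variation itself, through an attracting cycle of its normalized iteration. Li et al. [11] used such a cycle to rule out superlinear convergence of the BB method on an open set of convex quadratics.

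Section 2 recalls the algorithm. Section 3 treats periodic steplengths and shows that three is the smallest period that allows dense attracting points. Section 4 proves the result for BBIHTA, and Sect. 5 discusses its scope.

## 2 Preliminaries and the Algorithm

Norms are Euclidean or spectral. For a vector $z$ without zero entries, let

$$\phi(z)=\tfrac\rho2\big(\operatorname{sgn}(z_i)|z_i|^{-1/2}\big)_i,\qquad D(z)=\tfrac\rho4\operatorname{Diag}\big(|z_i|^{-3/2}\big).$$

If $x$ has support $S$, the restriction of $F$ to that support has gradient $\nabla_SF(x)=\nabla_Sf(x)+\phi(x_S)$ and Hessian $A_S^TA_S-D(x_S)$.

A *trial point* from $x$ with parameter $\lambda>0$, the reciprocal of the steplength, is a point

$$x^+\in\arg\min_{v\in R^n}\ \tfrac\lambda2\|v-y\|^2+\rho\|v\|_{1/2}^{1/2},\qquad y=x-\nabla f(x)/\lambda.\tag{2.1}$$

The following description is due to [17]; see also [16, Lemmas 2.2 and 2.3].

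**Lemma 2.1** *If $|y_i|<\frac32(\rho/\lambda)^{2/3}$, then $x_i^+=0$. If $|y_i|>\frac32(\rho/\lambda)^{2/3}$, then $x_i^+$ is the unique $t$ satisfying $t+\phi(t)/\lambda=y_i$ and $4D(t)<\lambda$. Such a $t$ exists only in this second case.*

We call a step *regular* if no $|y_i|$ equals $\frac32(\rho/\lambda)^{2/3}$. Near a regular step, $x^+$ has constant support and depends smoothly on $(A,b,\rho,x,\lambda)$. Near any step, (2.1) shows that trial points stay bounded and that a limit of trial points is a trial point.

**Lemma 2.2** *Suppose that $x$ and $x^+$ have the same support $S$ and are positive on it. Put $Q=A_S^TA_S$, $s=x_S^+-x_S$ and $\tilde D=\int_0^1D(x_S+ts)\,dt$. Then*

$$(\lambda I-\tilde D)s=-\nabla_SF(x),\qquad\nabla_SF(x^+)=(Q-\lambda I)s,\tag{2.2}$$

$$F(x^+)-F(x)=-\lambda\|s\|^2+\tfrac12s^TQs+\int_0^1t\,s^TD(x_S+ts)s\,dt.\tag{2.3}$$

*Proof* Optimality in (2.1) gives $\lambda s+\nabla_Sf(x)+\phi(x_S^+)=0$. Since $\phi(x_S^+)=\phi(x_S)-\tilde Ds$ and $\nabla_Sf(x^+)=\nabla_Sf(x)+Qs$, we obtain (2.2). Inserting the first identity into Taylor's formula gives (2.3). □

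In [16], a rejected $\lambda$ may be multiplied by any factor in a given interval. We use a fixed factor $\sigma$, as in [15].

**Algorithm 2.1** (BBIHTA) Choose $x^0\in R^n$, $0<\lambda_{\min}<\lambda_{\max}$, $\bar\lambda\in[\lambda_{\min},\lambda_{\max}]$, $\gamma>0$, $\sigma>1$ and an integer $M\ge0$. Put $k=0$ and $\lambda=\bar\lambda$.

Step 1. Compute a trial point $x^+$ from $x^k$ with parameter $\lambda$.

Step 2. If the inequality

$$F(x^+)\le\max_{0\le j\le\min(k,M)}F(x^{k-j})-\gamma\|x^+-x^k\|^2\tag{2.4}$$

fails, replace $\lambda$ by $\sigma\lambda$ and return to Step 1.

Step 3. Put $x^{k+1}=x^+$. Let $\lambda$ be the projection onto $[\lambda_{\min},\lambda_{\max}]$ of the BB quotient $\|A(x^{k+1}-x^k)\|^2/\|x^{k+1}-x^k\|^2$. Increase $k$ by one and return to Step 1.

*Remark 2.1* (i) By (2.4), $F(x^k)\le F(x^0)$ for all $k$. Hence a trial point with $F(x^+)>F(x^0)$ is always rejected.

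(ii) We have omitted the test that stops the algorithm at an exactly stationary iterate. The origin is always stationary in the sense of [16], but it is also one of the initial points used there, so the test has to be skipped at $k=0$. In our examples no later iterate is stationary.

## 3 Half Thresholding with Periodic Steplengths

In this section $\lambda$ runs through a fixed cycle $(\lambda_1,\dots,\lambda_p)$, and there is no line search. A *regular fixed point* is a point $\bar x$ from which each of the $p$ steps is regular and returns $\bar x$. Let $S$ be its support, and put $Q=A_S^TA_S$, $D=D(\bar x_S)$ and $H=Q-D$. The Jacobian of one period at $\bar x$ has the same nonzero eigenvalues as

$$\Pi=T_p\cdots T_1,\qquad T_k=(\lambda_kI-D)^{-1}(\lambda_kI-Q)=I-(\lambda_kI-D)^{-1}H.\tag{3.1}$$

We call $\bar x$ *linearly attracting* if $\Pi$ has spectral radius less than one. It then attracts a whole neighborhood.

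**Theorem 3.1** *Let $p\le2$. If $H$ has a negative eigenvalue at a regular fixed point, then $\Pi$ has spectral radius greater than one. Consequently, a linearly attracting fixed point has at most $m$ nonzero entries.*

*Proof* It suffices to treat $p=2$, allowing $\lambda_1=\lambda_2$. Put $W_k=\lambda_kI-D\succ0$ and $B_k=W_k-H$. The matrix

$$\begin{pmatrix}I&-\xi I\\-\xi I&I\end{pmatrix}\begin{pmatrix}B_1&-\xi W_1\\-\xi W_2&B_2\end{pmatrix}=\begin{pmatrix}B_1+\xi^2W_2&-\xi(W_1+W_2-H)\\-\xi(W_1+W_2-H)&B_2+\xi^2W_1\end{pmatrix}$$

is symmetric, and it is positive definite for large $\xi$. Its quadratic form at $(v,v)$ equals

$$(\xi-1)^2v^T(W_1+W_2)v+2(\xi-1)v^THv.$$

If $v^THv<0$, this is negative for $\xi$ slightly larger than one. Hence the matrix is singular for some $\xi>1$. The first factor is invertible, so there is $(v_1,v_2)\ne0$ with $T_1v_1=\xi v_2$ and $T_2v_2=\xi v_1$. Thus $\xi^2$ is an eigenvalue of $\Pi$.

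If $\|\bar x\|_0>m$, a nonzero $v\in\ker A_S$ satisfies $v^THv=-v^TDv<0$. □

For longer periods we need a fact from the theory of products of positive definite matrices [2]. We claim no novelty for it, and include a proof in the form that we use. The last paragraph of the proof is the argument of [6].

**Lemma 3.1** *Let $B$ be a real square matrix with $B\ne B^T$ and $\det B>0$, and suppose that $x^TBx>0$ for some $x$. Then there is a symmetric positive definite $G$ such that all eigenvalues of $BG$ are real and positive.*

*Proof* We first find a basis in which the form $B(x,y)=x^TBy$ has positive leading principal minors. Let $\Sigma$ and $\Omega$ be its symmetric and skew parts, and let $U=\{x:\Sigma(x,x)>0\}$. For $x\in U$, put $V_x=\{y:\Sigma(x,y)=0\}$. The Schur complement of $B(x,x)$ is the form

$$B_x(y,y')=B(y,y')+\Omega(x,y)\Omega(x,y')/\Sigma(x,x)\qquad(y,y'\in V_x),$$

and it has positive determinant. This settles order two. For order at least three, it suffices by induction to find $x\in U$ such that $B_x$ is nonsymmetric and $B_x(y,y)>0$ for some $y$.

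The latter property holds exactly when

$$\Delta(x,y)\triangleq\Sigma(x,x)\Sigma(y,y)-\Sigma(x,y)^2+\Omega(x,y)^2>0$$

for some $y$. Indeed, $\Delta$ is unchanged when a multiple of $x$ is added to $y$, and it equals $\Sigma(x,x)B_x(y,y)$ on $V_x$. The set $U'\subset U$ of such $x$ is therefore open.

Suppose that $U'$ is empty. Then $\Delta(x,y)\le0$ for all $y$ and all $x$ in the closure of $U$. It follows that $\Sigma$ has only one positive eigenvalue. If $\Sigma y=0$, then $\Omega(x,y)=0$ for all $x\in U$, so $By=0$ and $y=0$. After a change of basis we thus have $\Sigma=\operatorname{Diag}(1,-1,\dots,-1)$. For distinct $i,j\ge2$ we get

$$\Omega(e_1\pm e_i,e_j)^2=\Delta(e_1\pm e_i,e_j)\le0.$$

Hence $\Omega=0$, a contradiction. So $U'$ is nonempty.

If $B_x$ is symmetric, then $\Omega$ vanishes on $V_x\times V_x$. This means that $\Omega=(\Sigma x)w^T-w(\Sigma x)^T$ for some $w$, so $\Omega$ has rank two and its range contains $\Sigma x$. If this held for all $x\in U'$, then $B$ would have rank at most two. Hence the required $x$ exists.

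Now let $C=X^TBX$ have positive leading principal minors. There is a positive diagonal matrix $E$ such that $CE$ has distinct positive eigenvalues. To see this, choose all but the last entry of $E$ by induction, and take the last entry small. The old eigenvalues remain simple and positive. The new one is small and real, and it is positive because $\det(CE)>0$. For $G=XEX^T$, the matrix $BG$ is similar to $CE$. □

We consider cycles of period $p\ge3$ with the following properties.

(C1) Each of the values $\lambda_1,\lambda_2,\lambda_3$ occurs exactly once in the cycle.

(C2) $\prod_{k=1}^p(1-\theta/\lambda_k)>1$ for some $\theta>0$.

Condition (C2) is automatic when $p$ is even. The next proposition is the core of the paper. Note that the rank of $Q$ does not depend on its order.

**Proposition 3.1** *Let the cycle satisfy (C1) and (C2) and take $\nu$ distinct values, and let $0<\delta<\min_k\lambda_k$. For all $N>\nu$ of one parity, there are $N\times N$ matrices $Q$ and $D$ such that:*

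*(i) $Q$ is positive semidefinite of rank $\nu$, and $D$ is diagonal with $0\prec D\prec\delta I$;*

*(ii) $H=Q-D$ has one positive and $N-1$ negative eigenvalues;*

*(iii) the matrix $\Pi$ in (3.1) has spectral radius less than one.*

*Proof* Let $D_0$ be a diagonal matrix of order $\nu$ with distinct diagonal entries in $(0,\delta)$. Let $u\in R^N$ have its first $\nu$ entries equal to one and the others zero. Put

$$P_k=(\lambda_kI-D_0\oplus0)^{-1},\qquad a_k=u^TP_ku,\qquad\chi(\theta)=\prod_{k=1}^p(1-\theta a_k).$$

Here $a_k$ is a strictly decreasing function of $\lambda_k$, and $a_k\to\nu/\lambda_k$ as $D_0\to0$. By (C2), we may fix $D_0$ so small that $\chi$ exceeds one at some positive $\theta$. Since $\chi(0)=1$ and $\chi'(0)<0$, there is a least $\theta_*>0$ with $\chi(\theta_*)=1$, and $\chi<1$ on $(0,\theta_*)$.

*The response to a constant force.* Let $\chi(\theta)\ne1$. For $h\in R^N$, consider the recursion

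$$\xi^{k+1}=\xi^k-P_k(\theta uu^T\xi^k+h),\qquad k=1,\dots,p.\tag{3.2}$$

The numbers $y_k=u^T\xi^k$ satisfy $y_{k+1}=(1-\theta a_k)y_k-u^TP_kh$. This scalar recursion has a unique solution with $y_{p+1}=y_1$. Using that solution, define the matrix $Y$ by

$$Yh=\xi^1-\xi^{p+1}=\sum_{k=1}^pP_k(h+\theta y_ku).$$

Then $u^TY=0$. Also $Yu=0$, because $y_k\equiv-1/\theta$ when $h=u$. We may thus regard $Y$ as an operator on $u^\perp$.

Put $\pi_{i,k}=\prod_{i<j<k}(1-\theta a_j)$ and $P=\sum_kP_k$. Solving the scalar recursion gives

$$Y=P-\theta\sum_{1\le i<k\le p}\pi_{i,k}P_kuu^TP_i-\frac{\theta}{1-\chi(\theta)}v_+v_-^T,\tag{3.3}$$

where $v_+=\sum_k\pi_{0,k}P_ku$ and $v_-=\sum_k\pi_{k,p+1}P_ku$.

*Resonance.* We claim that $v_+$ and $v_-$ are linearly independent at $\theta=\theta_*$. Write $\eta_k=\pi_{0,k}$. Since $\chi(\theta_*)=1$, we have $\pi_{k,p+1}=1/\eta_{k+1}$. The $\nu$ distinct vectors among the $P_ku$ are independent, because their first $\nu$ entries form a Cauchy matrix. By (C1), dependence of $v_+$ and $v_-$ would therefore force

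$$\eta_1\eta_2=\eta_2\eta_3=\eta_3\eta_4.$$

This gives $\eta_2/\eta_1=\eta_4/\eta_3$, that is, $a_1=a_3$. But $\lambda_1\ne\lambda_3$, which proves the claim.

As $\theta\uparrow\theta_*$, the matrix $-(1-\chi)Y$ tends to $\theta_*v_+v_-^T$. This limit is nonsymmetric, and its quadratic form is positive at $v_+/\|v_+\|+v_-/\|v_-\|$.

The determinant of $Y$ on $u^\perp$ is a rational function of $\theta$. It is not identically zero, since (3.3) tends to $P-Puu^TP/(u^TPu)$ as $\theta\to0$, and this matrix is positive definite on $u^\perp$.

We can therefore fix $\theta$ slightly below $\theta_*$ such that $0<\chi(\theta)<1$ and, on $u^\perp$, the operator $-Y$ is nonsingular and nonsymmetric and its quadratic form takes a positive value. This choice does not depend on $N$, because $Y=Y_0\oplus(\sum_k\lambda_k^{-1})I_{N-\nu}$ with $Y_0$ independent of $N$. For the same reason, the determinant of $-Y$ on $u^\perp$ is positive for all $N$ of one parity.

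For such $N$, Lemma 3.1 gives a positive definite $G$ on $u^\perp$ such that all eigenvalues of $YG$ on $u^\perp$ are negative. Extend $G$ by $Gu=0$.

*The matrices.* For small $\epsilon>0$, put $H=\theta uu^T-\epsilon G$. This matrix satisfies (ii). Partition matrices according to $R^\nu\oplus R^{N-\nu}$, with block indices $0$ and $1$, and define

$$D_1=\epsilon G_{11}+\epsilon^2G_{10}(H_{00}+D_0)^{-1}G_{01},\qquad D=D_0\oplus D_1,\qquad Q=H+D.$$

The second summand $R^{N-\nu}$ lies in $u^\perp$, so $G_{11}\succ0$. Hence $0\prec D\prec\delta I$ for small $\epsilon$. The block $Q_{00}$ is positive definite and its Schur complement in $Q$ is zero. Thus $Q$ is positive semidefinite of rank $\nu$.

It remains to study $\Pi=\Pi(\epsilon)$. The matrix $\Pi(0)$ is the identity on $u^\perp$, and $u^T\Pi(0)=\chi(\theta)u^T$. So its eigenvalues are $\chi(\theta)\in(0,1)$ and the semisimple eigenvalue $1$. Let $E$ be the spectral projection for the latter.

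For $v\in u^\perp$, differentiation of (3.1) shows that $\Pi'(0)v$ is the final value of (3.2) with $h=-Gv$ and initial value zero. The derivative of $D$ does not contribute, because $uu^Tv=0$. Subtracting a solution of (3.2) with $y_{p+1}=y_1$ and initial value $\xi^1$, we obtain

$$\Pi'(0)v=YGv+(I-\Pi(0))\xi^1.$$

Hence $E\Pi'(0)v=YGv$. By the perturbation formula for a semisimple eigenvalue [9, Chap. II, Theorem 2.3], the eigenvalues of $\Pi(\epsilon)$ near $1$ are $1+\epsilon\zeta+o(\epsilon)$, where $\zeta$ runs over the eigenvalues of $YG$ on $u^\perp$. These are negative, so (iii) holds for small $\epsilon$.

Finally, an orthogonal change of the last $N-\nu$ coordinates makes $D$ diagonal and preserves the other properties. □

**Theorem 3.2** *Let the cycle satisfy (C1) and (C2) and take $\nu$ distinct values, and let $m=\nu+1$. For all $n>\nu$ of one parity, there is a nonempty open set of data $(A,b,\rho)$ for which the periodic iteration has a linearly attracting fixed point without zero entries.*

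*Proof* Take $Q$ and $D$ from Proposition 3.1 with $N=n$ and $\delta=\min_k\lambda_k/4$. Fix $\rho$, choose $z>0$ with $D(z)=D$, and write $Q=U^TU$ with $U\in R^{\nu\times n}$. Let $A$ consist of $U$ and the additional row $\kappa\phi(z)^T$, and let $b=Az+e_m/\kappa$.

Then $\nabla F(z)=0$, so $z$ is a regular fixed point by Lemma 2.1. For small $\kappa>0$, the matrix $A^TA$ is close to $Q$. Hence $z$ is linearly attracting and its Hessian is nonsingular. By the implicit function theorem, a stationary point with the same properties exists for all nearby data. □

*Remark 3.1* The cycle $(1,2,10)$ satisfies (C2) with $\theta=5$. Thus Theorem 3.1 fails for period three, with $m=4$ and unbounded support. Every cycle of period four with distinct values is covered with $m=5$, however close the values are.

## 4 Dense Limits of the BBIHTA Algorithm

Fix the parameters of Algorithm 2.1, and choose the following constants in order:

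- $\lambda_0$ is a number of the form $\bar\lambda\sigma^i$ with $\lambda_0>4\lambda_{\max}+2\gamma$;
- $\tau$ is a power of $\sigma$ with $\ell\triangleq\tau\lambda_{\min}>\lambda_0$, so that $\tau>4$;
- $\lambda_1$ is the least number of the form $\lambda_{\max}\sigma^i$ that is at least $\ell$;
- $\lambda'$ is a number in $(\lambda_1/\sigma,\ell)$;
- $\mu=\min\{\lambda_{\max},\sigma\lambda'/\tau\}$, so that $\mu>\lambda_{\min}$.

We shall arrange that the first two iterations accept $\lambda_0$ and $\lambda_1$, and that every later iteration accepts $\tau$ times its first trial value. In view of (2.2), we study the step $(\lambda,g)\mapsto(\lambda^+,g^+)$ given by

$$s=-(\lambda I-D)^{-1}g,\qquad g^+=(Q-\lambda I)s,\qquad\lambda^+=\tau\max\Big\{\lambda_{\min},\frac{s^TQs}{s^Ts}\Big\}.\tag{4.1}$$

For $Q=\operatorname{Diag}(q,L)$ and $D=dI_2$, it acts on $\lambda$ and $t=g_2/g_1$ by

$$t^+=\frac{\lambda-L}{\lambda-q}\,t,\qquad\lambda^+=\tau\max\{\lambda_{\min},\mathcal R(t)\},\qquad\mathcal R(t)=\frac{q+Lt^2}{1+t^2}.\tag{4.2}$$

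This map does not depend on $d$. It will supply the periodic steplengths.

**Lemma 4.1** *There are $q\in(0,\lambda_{\min})$, $L>\ell$ and $\hat t$ such that the orbit of $(\lambda_1,\hat t)$ under (4.2) reaches a cycle of period eight in finitely many steps, and the following hold.*

*(i) $\mathcal R(t)<\mu$ along the whole orbit.*

*(ii) The map is smooth near the cycle, and the Jacobian of its eighth iterate on the cycle has spectral radius less than one.*

*(iii) The values of $\lambda$ on the cycle are three distinct numbers larger than $\ell$, followed by five copies of $\ell$.*

*Proof* The function

$$K(q)=\frac{2\tau(\lambda_{\min}-q)(2\ell-q-\lambda_{\min})}{(\ell-q)^2}$$

satisfies $K(0)=4-2/\tau>3$ and $K(\lambda_{\min})=0$. Fix $q\in(0,\lambda_{\min})$ with $K(q)=12/5$.

For small $c>0$, put $L=\ell+(\ell-q)e^{c/2}$. Define $t_*>0$ by $\mathcal R(t_*)=\lambda_{\min}$, and introduce the coordinate $y$ by $t^2=t_*^2e^{cy}$. Let

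$$\Lambda(c,v)=\tau\mathcal R(t_*e^{v/2}),\qquad h(c,v)=c-2\log\frac{L-\Lambda(c,v)}{\Lambda(c,v)-q}.$$

The function $h$ is smooth near $(0,0)$, and $h(c,0)=0$. The derivative of $\mathcal R$ with respect to $\log t^2$ is $(\mathcal R-q)(L-\mathcal R)/(L-q)$, which gives $\partial_vh(0,0)=K(q)$. Hence $\psi_c(y)=h(c,cy)/c$ extends smoothly to $c=0$, with $\psi_0(y)=\frac{12}5y$.

An orbit of (4.2) that starts with $\lambda=\ell$ satisfies

$$y_1=y_0+1,\qquad y_{j+1}=y_j+1-\psi_c(\max\{y_{j-1},0\}),$$

as long as the $y_j$ stay in a fixed bounded set and $c$ is small. For $c=0$ and $y_0$ near $5/9$, this recursion gives

$$y_2=2-\tfrac75y_0,\qquad y_3=\tfrac35-\tfrac{19}5y_0,\qquad y_j=j-\tfrac{36}5-\tfrac{11}{25}y_0\quad(4\le j\le8).$$

So $y_0=5/9$ is a fixed point of $y_0\mapsto y_8$, with derivative $-11/25$. Its orbit is

$$(y_0,\dots,y_7)=\Big(\tfrac59,\ \tfrac{14}9,\ \tfrac{11}9,\ -\tfrac{68}{45},\ -\tfrac{31}9,\ -\tfrac{22}9,\ -\tfrac{13}9,\ -\tfrac49\Big).$$

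No entry is zero, so the return map is smooth in $(c,y_0)$. For small $c>0$, the implicit function theorem gives a fixed point $y^*\in(0,1)$ with the same sign pattern, with three distinct positive entries, and with derivative in $(-1,1)$.

The sign of $t$ changes at each of the eight steps, and $y_7<0$ returns $\lambda$ to $\ell$. We thus obtain a cycle of (4.2) satisfying (iii). The final value of $\lambda$ is locally constant, so the Jacobian of the eighth iterate has eigenvalues $0$ and $dy_8/dy_0$. This proves (ii). Fix $c$ so small that also $\mathcal R(t)<\mu$ on the cycle and $L\ne\lambda_1$.

Choose $\hat t$ so that the first step from $(\lambda_1,\hat t)$ produces the coordinate $y^*-j$, where $j$ is a large integer. Then $|\hat t|<t_*$, so this step also produces $\lambda=\ell$. The next $j$ steps keep $\lambda=\ell$ and increase $y$ by one each. For the appropriate sign of $\hat t$ they end on the cycle. Before that $\mathcal R(t)<\lambda_{\min}$, which proves (i). □

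The cycle in Lemma 4.1(iii) satisfies (C1) and (C2) with $\nu=4$. Apply Proposition 3.1 to it with $\delta=\lambda_{\min}$ and any $N\ge5$ of the right parity. Call the resulting matrices $Q'$, $D'$, $H'$ and $\Pi$, and put

$$Q^*=\operatorname{Diag}(q,L)\oplus Q'\oplus(\lambda_0),\qquad D^*=dI_2\oplus D'\oplus(0),\qquad w=(1,\hat t,0,\dots,0)^T.$$

We now choose $d$ so that the first block decays most slowly and therefore controls the steplengths.

**Lemma 4.2** *There are $d\in(0,q)$, constants $\iota,C>0$ and $r\in(0,1)$, and a compact neighborhood $\mathcal K$ of $(\lambda_1,w)$ in $\{(\lambda,g):g_1=1\}$ with the following property. If $\|Q-Q^*\|\le\iota$, $\|D-D^*\|\le\iota$, $g_1>0$ and $(\lambda,g/g_1)\in\mathcal K$, then the step (4.1) is well defined and*

$$0<g_1^+\le rg_1,\qquad(\lambda^+,g^+/g_1^+)\in\mathcal K,\qquad\|s\|\le Cg_1,\qquad s^TQs<\mu\|s\|^2.\tag{4.3}$$

*Proof* First take $(Q,D)=(Q^*,D^*)$. Write $g/g_1=(1,t,\xi)$, and let $\Phi$ be the map induced by (4.1) on $(\lambda,t,\xi)$. The set $\xi=0$ is invariant, and there $\Phi$ is the map (4.2). Moreover, $g_1^+/g_1=(\lambda-q)/(\lambda-d)$, which lies in $(0,1)$ for $\lambda>q$.

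Let $\lambda_1^*,\dots,\lambda_8^*$ be the values on the cycle, and put $r_*=\prod_k(\lambda_k^*-q)/(\lambda_k^*-d)$. The Jacobian of $\Phi^8$ on the cycle is block triangular. Its $(\lambda,t)$ block is covered by Lemma 4.1(ii). Since

$$(\lambda I-Q')(\lambda I-D')^{-1}=H'\big[I-(\lambda I-D')^{-1}H'\big]H'^{-1},$$

its $\xi$ block has the same eigenvalues as

$$r_*^{-1}\Big[\Pi\oplus\prod_k(1-\lambda_0/\lambda_k^*)\Big].$$

The matrix in brackets is independent of $d$. It has spectral radius less than one, by Proposition 3.1 and $\lambda_0<\ell$. As $d\uparrow q$ we have $r_*\to1$. We can therefore fix $d$ so that the whole Jacobian has spectral radius less than one.

The cycle then has arbitrarily small compact neighborhoods that $\Phi$ maps into their interiors. The orbit of $(\lambda_1,w)$ has only finitely many points outside the cycle. Working backwards, add a small closed ball about each of them that is mapped into the interior of the set already constructed. This gives an arbitrarily small compact neighborhood $\mathcal K$ of the orbit with $\Phi(\mathcal K)\subset\operatorname{int}\mathcal K$.

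By Lemma 4.1(i), we may choose $\mathcal K$, $r$ and $C$ so that the inequalities in (4.3) are strict on $\mathcal K$. By compactness, these inequalities and the inclusion persist for all $(Q,D)$ near $(Q^*,D^*)$. Homogeneity in $g$ completes the proof. □

We can now prove the main result.

**Theorem 4.1** *Let the parameters of Algorithm 2.1 be arbitrary, and let $m\ge8$, $n\ge10$ and $R_0>0$. There is a nonempty open set of data $(A,b,\rho)\in R^{m\times n}\times R^m\times(0,\infty)$, for each of which (1.1) has a stationary point $x^*$ with the following properties.*

*(i) $\|x^*\|_0\ge n-2$.*

*(ii) For every $x^0$ with $\|x^0\|\le R_0$, the iterates of Algorithm 2.1 converge R-linearly to $x^*$, and $F(x^k)$ is strictly decreasing.*

*(iii) The Hessian of $F$ on the support of $x^*$ is nonsingular and has exactly four positive eigenvalues.*

*Proof* Choose $N\in\{n-5,n-4\}$ of the required parity, and let $S=\{1,\dots,N+3\}$. The matrix $Q^*-D^*$ is nonsingular with exactly four positive eigenvalues, and $D^*\prec\lambda_{\min}I$. Decrease $\iota$ so that both statements hold for all symmetric $Q$ and $D$ within distance $\iota$ of $Q^*$ and $D^*$.

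Fix any $\rho>0$. We construct reference data with eight rows; if $m>8$, append zero rows to $A$ and $b$.

*The columns in $S$.* Let $e$ be the last unit vector of $R^{N+3}$. For small $\kappa>0$, define $z>0$ by requiring that its last entry is $1/\kappa$ and that the other diagonal entries of $D(z)$ equal those of $D^*$.

Write $Q^*-\lambda_0ee^T=U^TU$, where $U$ has six rows. Since $w$ lies in the first block, we have $w=U^T\hat w$ for some $\hat w$. For small $\alpha\ge0$, put

$$v=\lambda_0z+\alpha w-U^TUz-\kappa^2\phi(z)\phi(z)^Tz,$$

$$A_S(\alpha)=\begin{pmatrix}U\\\kappa\phi(z)^T\\v^T/\sqrt{v^Tz}\end{pmatrix},\qquad b(\alpha)=A_S(\alpha)z+\begin{pmatrix}-\alpha\hat w\\1/\kappa\\0\end{pmatrix}.$$

Let $\alpha=0$ and $\kappa\to0$. The vectors $Uz$ and $\phi(z)$ stay bounded, so $\kappa z\to e$ and $\kappa v\to\lambda_0e$. Hence $v^Tz>0$ for small $\kappa$, and we have $A_S(0)^TA_S(0)\to Q^*$ and $D(z)\to D^*$. Fix $\kappa$ so that both errors are smaller than $\iota$.

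Direct multiplication gives

$$A_S(\alpha)^TA_S(\alpha)z=\lambda_0z+\alpha w,\qquad A_S(\alpha)^Tb(\alpha)=\lambda_0z+\phi(z).\tag{4.4}$$

In particular, the point $\bar x=(z,0)\in R^n$ satisfies $\nabla_SF(\bar x)=\alpha w$. The reference data will have $\alpha=0$.

*The remaining columns.* The one or two columns outside $S$ serve to force backtracking. They will be equal to a single vector $a$. Choose $\mu_0\in(\lambda_0/\sigma,\lambda_0)$ and $\mu_1\in(\lambda',\ell)$, and impose, at $\alpha=0$,

$$a^Tb=\tfrac32\rho^{2/3}\mu_0^{1/3},\qquad a^T(b-A_Sz)=\tfrac32\rho^{2/3}\mu_1^{1/3}.\tag{4.5}$$

The vector $b-A_Sz$ is a nonzero multiple of the seventh unit vector, and the eighth entry of $b$ is nonzero. Thus (4.5) has solutions of arbitrarily large norm. The gradients $\nabla f(0)$ and $\nabla f(\bar x)$ are the same for all these solutions.

By (4.4), (4.5) and Lemma 2.1, the step from $0$ with $\lambda=\lambda_0$ is regular and returns $\bar x$. The same is true of every step from $\bar x$ with $\lambda\ge\ell$. Moreover, (4.4) gives

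$$F(0)-F(\bar x)=\tfrac12z^T\big(\lambda_0I-4D(z)\big)z>\gamma\|z\|^2,\qquad\frac{\|A\bar x\|^2}{\|\bar x\|^2}=\lambda_0>\lambda_{\max}.$$

Now consider all trial points from $0$ with $\lambda\in[\lambda_{\min},\lambda_0/\sigma]$ and from $\bar x$ with $\lambda\in[\lambda_{\min},\lambda']$. They form a compact set that does not depend on the choice of $a$. By (4.5), their entries outside $S$ are positive. Hence $F$ tends to infinity uniformly on this set as $\|a\|\to\infty$, whereas $F(0)$ does not change. Fix $a$ so that $F>F(0)$ on the set. This completes the reference data.

*Nearby data.* By the continuity properties stated after Lemma 2.1, there are a closed ball $\mathcal B$ about $z$ in the open positive orthant, a number $\varrho>0$ and an open neighborhood $\mathcal V$ of the reference data with the following properties. For all data in $\mathcal V$, all $\|x^0\|\le\varrho$ and all $\|x-\bar x\|\le\varrho$:

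(a) $\|A_S^TA_S-Q^*\|\le\iota$, and $\|D(\cdot)-D^*\|\le\iota$ on $\mathcal B$.

(b) We have $F>F(x^0)$ at every trial point from $x^0$ with $\lambda\in[\lambda_{\min},\lambda_0/\sigma]$, and at every trial point from $x$ with $\lambda\in[\lambda_{\min},\lambda']$.

(c) For $\lambda\in[\ell,\sigma\lambda']$, the trial point $x^+$ from $x$ has support $S$, and $x_S,x_S^+\in\mathcal B$.

(d) The trial point from $x^0$ with $\lambda=\lambda_0$ has support $S$ and depends continuously on the data and on $x^0$. It satisfies (2.4), and its BB quotient exceeds $\lambda_{\max}$.

By (b), (d) and Remark 2.1, iteration $0$ accepts $\lambda_0$, and iteration $1$ begins with the trial value $\lambda_{\max}$.

Write $g^k=\nabla_SF(x^k)$. We shall maintain the conditions

$$g_1^k>0,\qquad(\lambda_k,g^k/g_1^k)\in\mathcal K,\qquad\|x^k-\bar x\|+\frac{Cg_1^k}{1-r}<\varrho.\tag{4.6}$$

For small $\alpha>0$, the data formed from $A_S(\alpha)$, $a$ and $b(\alpha)$ lie in $\mathcal V$. With $x^0=0$, (4.4) gives $x^1=\bar x$ and $g^1=\alpha w$. Fix $\alpha$ so small that (4.6) holds for $k=1$. Since $(\lambda_1,w)$ is interior to $\mathcal K$, (d) shows that it still holds for all data in a nonempty open set $\mathcal U\subset\mathcal V$ and all $x^0$ in some ball about the origin. Fix such data and such an $x^0$.

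*The later iterations.* Suppose that $x^k$ has support $S$ and that (4.6) holds. Suppose also that $\lambda_k\in[\ell,\sigma\lambda']$ is the first trial value of iteration $k$ multiplied by a positive power of $\sigma$. All this is true for $k=1$.

The trial values preceding $\lambda_k$ lie in $[\lambda_{\min},\lambda']$, so they are rejected by (b). By (a), (c) and Lemma 2.2, the step with $\lambda_k$ is an instance of (4.1) to which Lemma 4.2 applies. From (2.3) and (4.3) we get

$$F(x^+)-F(x^k)\le-\big(\ell-\tfrac12\lambda_{\max}-\tfrac12\lambda_{\min}\big)\|s\|^2<-\gamma\|s\|^2.$$

The step is therefore accepted, whatever the value of $M$.

Its BB quotient is less than $\mu$. Hence the next iteration begins with $\lambda_{k+1}/\tau$, where $\lambda_{k+1}\triangleq\lambda^+\in[\ell,\sigma\lambda']$. The first three relations in (4.3) give (4.6) for $k+1$. This completes the induction.

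It follows that $\|x^{k+1}-x^k\|\le Cr^{k-1}g_1^1$ for $k\ge1$, and that $g^k\to0$. So $x^k$ converges R-linearly to a stationary point $x^*$ with support $S$ and $x_S^*\in\mathcal B$.

By (a), every average of Hessians over $\mathcal B$ is nonsingular with exactly four positive eigenvalues. This proves (iii). It also shows that $\nabla_SF$ is injective on $\mathcal B$, so $x^*$ does not depend on $x^0$.

Finally, replace $(b,\rho,x^0)$ by $(\beta b,\beta^{3/2}\rho,\beta x^0)$. This multiplies all trial points by $\beta$ and both sides of (2.4) by $\beta^2$, and it leaves the BB quotients unchanged. For large $\beta$, the image of $\mathcal U$ has the required properties on the ball of radius $R_0$. □

*Remark 4.1* The last rescaling is needed only to reach the radius $R_0$. For any prescribed $\rho$ and $x^0=0$, the proof gives a nonempty open set of pairs $(A,b)$. Hence, if $A\in R^{8\times n}$ and $b$ have independent Gaussian entries, the limit has at least $n-2$ nonzero entries with positive probability.

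## 5 Final Remarks

For BBIHTA with a fixed backtracking factor, the bound (1.2) cannot be replaced by any bound that depends only on the number of measurements. This remains so if a null set of data and initial points is excluded, and for every memory $M\ge0$. In particular, the curvature condition in [16, Theorem 3.2] cannot be exchanged for a genericity assumption.

These are worst-case statements in exact arithmetic. Our problems are badly scaled, and we give no lower estimate for the size of the open sets or for the speed of convergence. The runs backtrack at every iteration, and eventually use the safeguard $\lambda_{\min}$ in five iterations out of eight. They do not conflict with the good performance on random recovery problems reported in [16]. We do not know whether fewer than eight measurements suffice, or whether the support can be unbounded when the backtracking factor is chosen at random.
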